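# Learning Probabilistic Automata via Queries of Limited Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic automaton can be learned in polynomial time from an oracle that reports its exact state distribution after any string. We ask how many bits of each probability are needed. The goal is to predict, within ε, the state distribution of an n-state automaton on every string of length at most L. Let N be of order nL/ε. For every k ≤ n, we give an algorithm that uses O((n/k) log N) bits and runs in time N^{O(k)}. For L = n³ and ε = 1/2, this trade-off is optimal up to a factor of log n under the exponential time hypothesis (ETH). As a consequence, a learner that only sees the state in which each run ends can learn in time 2^{O(√n log n)} for these parameters. Under randomized ETH, it cannot learn in time 2^{o(√(n log n))}.

**Keywords.** Learning via oracles, probabilistic automaton, state distribution, precision, exponential time hypothesis.

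## 1. Introduction

We work in the model of learning via queries (Angluin, 1988), in which a learner questions an oracle about an unknown target and then outputs a hypothesis. Our targets are probabilistic automata (PAs). Tzeng (1992) introduced the SD oracle for PAs. Given a string x, it reports the probability of each state after x is read. His algorithm finds strings whose state distributions span all the others, and then fits transition matrices by linear programming. It takes polynomial time and needs no counterexamples.

That algorithm tests linear independence, so it relies on exact answers. Consider, for example, a learner that owns a copy of the target. It can feed the machine a string and look at the state in which the machine stops. Repeating this experiment reveals the state distribution, but each further bit of precision costs four times as many runs. It is therefore natural to ask how much of the power of the SD oracle lies in its low-order bits.

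We show that precision and running time can be exchanged, and we determine the rate up to a logarithmic factor. Let SD_b be the oracle that reports b bits of each probability. The hypothesis must be a PA on the same n states whose state distribution is within ε of the target's on *every* string of length at most L. Queries may be longer than L. Put N = ⌈100nL/ε⌉. Our main results are the following.

(a) For each k between 1 and n, PAs are learnable with b = O((n/k) log N), polynomially many queries, and time N^{O(k)}. Nothing is assumed about rank, conditioning or the size of the transition probabilities.

(b) Let L = n³ and ε = 1/2. Under ETH, there is a constant c > 0 such that no learner with b bits and time 2^t achieves bt ≤ cn log n, where b, t ≥ log n. The algorithm in (a) achieves bt = O(n log² n) for every k.

Thus polynomial-time learning needs about n bits of each probability, although O(log n) bits carry enough information.

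The two extreme cases of (a) can be reached by familiar ideas. The case k = 1 is a numerically stable form of Tzeng's algorithm, and the case k = n searches a grid of all state distributions. For the learner that only observes final states, either extreme costs time N^{O(n)}. The intermediate cases need a new search procedure. Taking k near √n gives time N^{O(√n)}, and we show that the square root is necessary.

Bergadano and Varricchio (1996) and Beimel et al. (2000) learned multiplicity automata, which include PAs, from exact values and counterexamples. Angluin and Chen (2015) used final states to learn random deterministic automata. Kakade et al. (2023) and Liu and Moitra (2024) learned hidden Markov models from conditional samples, the latter in polynomial time for every model. Their error is averaged over the strings that the target generates, so rare strings may be ignored. Our learner has to find the rare strings by itself.

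Lee et al. (2023) showed that polynomially many episodes suffice to learn a good policy for a partially observed process if all its states are revealed afterwards. Their algorithm calls an optimal planner and is not computationally efficient. Kane et al. (2022) separated sample size from running time in reinforcement learning with linear value functions. Tsiamis and Pappas (2021) showed that attenuation along a chain of states can make the parameters of a linear system statistically hard to estimate. We know of no earlier subexponential algorithm for our problem, nor of an earlier trade-off between time and the precision of the SD oracle.

Our lower bound builds on two known ideas for unobservable processes: checking a random clause (Papadimitriou & Tsitsiklis, 1987), and amplifying the resulting gap (Burago et al., 1996). We need a version with a linear number of states per stage. The outer loop of our algorithm follows the explore-or-stop principle of Kearns and Singh (2002), and measures progress by a determinant, as Awerbuch and Kleinberg (2004) do. The shape of the trade-off resembles that of block lattice reduction (Schnorr, 1987).

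## 2. Learning probabilistic automata with limited precision

### 2.1. Definitions

The alphabet is Σ = {0, 1}, the empty string is λ, and logarithms are to base 2. Vectors are rows. We write ‖y‖ for the sum of the absolute values of the entries of y, and ‖y‖₂ and ‖y‖_∞ for the Euclidean and maximum norms. A stochastic matrix M satisfies ‖yM‖ ≤ ‖y‖ and ‖Myᵀ‖_∞ ≤ ‖y‖_∞ for every real vector y.

**Definition 2.1** A *probabilistic automaton* is a tuple U = (Q, Σ, M, ρ, F). Here Q is a set of n states, M(0) and M(1) are stochastic n × n matrices, ρ is a stochastic vector, and F ⊆ Q is the set of accepting states. For x = σ₁⋯σ_t, put M(x) = M(σ₁)⋯M(σ_t). The *state distribution* of x is P_U(x) = ρM(x).

**Definition 2.2** Two PAs U and U′ with the same Q and F are *(L, ε)-close* if ‖P_U(x) − P_{U′}(x)‖ ≤ ε whenever |x| ≤ L. A *learner* receives Q, F, L and ε, queries an oracle for a target PA, and outputs a PA that is (L, ε)-close to the target. A randomized learner must succeed with probability at least 2/3.

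**Definition 2.3** On input x, the oracle SD_b for U returns a vector whose entries are multiples of 2^{−b} in [0, 1], each within 2^{−b} of the corresponding entry of P_U(x). A learner must succeed for every choice of such answers. The *truncating* oracle is the one that always rounds down.

Throughout, n ≥ 2, L ≥ 1, 0 < ε ≤ 1 and N = ⌈100nL/ε⌉. Running time counts bit operations. We use the fact that a solution of a feasible rational linear program can be found in polynomial time (Khachiyan, 1979).

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma (Impagliazzo et al., 2001): for some c₀ > 0, no deterministic algorithm decides the satisfiability of 3-CNF formulas with m clauses in time O(2^{c₀m}). *Randomized ETH* says the same of bounded-error algorithms.

### 2.2. Limits on learnability

We first show that a bound on the length cannot be avoided, and that about log L bits are needed even with unlimited computation. The proof is a variant of the usual combination-lock argument.

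**Theorem 2.4** *Let n ≥ 3, b ≥ 3, L ≥ 6n²2^b and ε = 1/2. Every deterministic learner using* SD_b *asks, on some target, queries of total length at least 2^{n−2}.*

**Proof:** Let ℓ = n − 2 and γ = 2^{−b}/n. For s ∈ Σ^ℓ, define a PA U_s with states q₀, …, q_{ℓ+1} and initial state q₀. On either symbol, q₀ moves to q₁ with probability γ and otherwise stays. For 1 ≤ i ≤ ℓ, state q_i moves to q_{i+1} on the ith symbol of s, and to q₀ on the other symbol. State q_{ℓ+1} is absorbing.

Each of q₁, …, q_ℓ always has probability at most γ. Hence (1, 0, …, 0) is a legal answer to every query that does not contain s as a substring. It is also the exact answer for a PA U′ that never leaves q₀.

While q_{ℓ+1} has probability below 3/4, state q₀ has probability at least 1/8, so reading 0s adds at least γ/8 to q_{ℓ+1}. Thus the string (0s)^{6/γ}, of length at most L, gives q_{ℓ+1} probability at least 3/4. No hypothesis is therefore (L, 1/2)-close to both U_s and U′. When the learner always receives (1, 0, …, 0), each of the 2^ℓ strings s must occur in one of its queries. □

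The computational lower bounds all come from the next construction.

**Lemma 2.5** *Given a 3-CNF formula φ with m clauses and an integer n ≥ 125m, let h = ⌊n/(125m)⌋. In time polynomial in n, we can construct n-state PAs U₀ and U₁ with dyadic probabilities and two distinguished states goal₀ and goal₁, such that the following holds. After any string x, the automaton U_i gives goal_i a probability μ(x) that does not depend on i, and gives the other goal probability 0. On all other states the two distributions agree. Moreover:*

*(a) if φ is satisfiable, then μ(x) ≥ 3/4 for some x with |x| ≤ n³;*

*(b) if φ is unsatisfiable, then μ(x) ≤ n^{−h} for every x.*

**Proof:** Let φ have clauses c₁, …, c_m, each with exactly three literals (repetitions allowed), and variables v₁, …, v_{m′}, where m′ ≤ 3m. Write the truth values as 1 and 2. We first use the alphabet Γ = {1, 2, 3, @, #}, whose first three symbols are called digits. A *certificate* is a string

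a₁⋯a_m @ d₁⋯d_{m′}, with a_j ∈ {1, 2, 3} and d_ℓ ∈ {1, 2},

such that for every j the assignment d makes the a_jth literal of c_j true. A certificate exists if and only if φ is satisfiable.

We build a partial deterministic automaton D with two parts. The first is a path f₀, …, f_{m+m′+1} that accepts exactly the strings of the displayed shape. The second has the following transitions:

- wait(j) → wait(j − 1) on any digit, for 2 ≤ j ≤ m;
- wait(1) → chosen(a, 0) on the digit a;
- chosen(a, i) → chosen(a, i + 1) on any digit, for 0 ≤ i < m − 1;
- chosen(a, i) → need(ℓ, d) on @, where the ath literal of c_{m−i} is true exactly when v_ℓ has value d;
- need(ℓ, d) → need(ℓ − 1, d) on any digit, for 2 ≤ ℓ ≤ m′;
- need(1, d) → ok on the digit d, and ok → ok on any digit.

The accepting states of D are f_{m+m′+1} and ok. It has 5m + 3m′ + 3 ≤ 17m states.

Started in wait(j) on a string of the displayed shape, D is in chosen(a_j, m − j) just before @. It then accepts exactly when the a_jth literal of c_j is true. So a string is a certificate if and only if D accepts it from all of f₀, wait(1), …, wait(m). Fix a dyadic distribution π on these m + 1 states that gives each of them probability at least 1/(2m).

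Take h copies D₁, …, D_h of D, and absorbing states dead, goal₀ and goal₁. To *start* a copy means to choose its state according to π. Initially we start D₁. Let β be the power of 2 with 1/(4mn) < β ≤ 1/(2mn). On #, an accepting state of D_j starts D_{j+1} with probability β, and restarts D_j otherwise. In U_i, starting D_{h+1} means moving to goal_i. All transitions not yet defined lead to dead. In both PAs, F = {goal₁}.

Suppose that u is a certificate. On input u#u#⋯, the expected number of blocks u# needed to reach the goal is h/β < 4mnh. By Markov's inequality, 16mnh blocks suffice with probability at least 3/4. Each block has at most 6m symbols.

Suppose that φ is unsatisfiable, and fix the input. Whenever a copy is started or restarted, the segment up to the next # is rejected with probability at least 1/(2m). Given that D_j is first entered at a particular position, the probability of ever starting D_{j+1} is thus at most

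∑_{t≥1} (1 − 1/(2m))^t β ≤ 2mβ ≤ 1/n.

Hence the goal is reached with probability at most n^{−h}.

Finally, fix a surjection {0, 1}³ → Γ, and replace each state of each copy by seven states that buffer up to two bits. This gives PAs over Σ with at most 7·17mh + 3 ≤ n states. We add unreachable states to obtain exactly n. The string found for (a) now has length at most 288m²nh ≤ n³. □

**Theorem 2.6** *Assume ETH. There is a constant c > 0 with the following property. Let b(n) be a nondecreasing positive integer function computable in time O(n). Suppose that, for all large n,*

b(n) ≥ log n, t(n) ≥ log n, b(n)t(n) ≤ cn log n.

*Then no deterministic learner for L = n³ and ε = 1/2 uses* SD_{b(n)} *and runs in time O(2^{t(n)}), even if the oracle is truncating. Under randomized ETH, the same holds for randomized learners.*

**Proof:** Suppose that such a learner exists, and let φ have m clauses, with m large. Choose the least n with

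n log n ≥ 250m·b(n).

It exists because n log n/b(n) ≥ (log n)/c for large n, and it tends to infinity with m. Minimality and the monotonicity of b give n log n ≤ 500m·b(n). Therefore log n ≤ t(n) ≤ 500cm.

Since b(n) ≥ log n, we have n ≥ 250m. Lemma 2.5 then applies with h > n/(250m) ≥ b(n)/log n, so n^{−h} < 2^{−b(n)}.

Run the learner on U₀ and on U₁, computing the truncated answers by matrix multiplication. If φ is unsatisfiable, then μ(x) is always truncated to 0. The two runs receive the same answers and give the same output. If φ is satisfiable, the two state distributions are at distance at least 3/2 on some string of length at most n³, so the outputs differ.

This decides φ in time polynomial in n and 2^{t(n)}. That is 2^{O(cm)}, with an absolute constant in the exponent, which contradicts ETH when c is small.

For a randomized learner, use the same random bits in both runs. The outputs always agree if φ is unsatisfiable. Otherwise both are correct, and hence different, with probability at least 1/3. □

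In particular, under ETH a learner with running time O(n^d) cannot manage with ⌊cn/d⌋ bits. A weaker assumption gives a slightly weaker conclusion.

**Theorem 2.7** *Assume P ≠ NP, and fix a rational δ with 0 < δ < 1. No deterministic polynomial-time learner for L = n³ and ε = 1/2 uses only b = ⌈n^{1−δ}⌉ bits.*

**Proof:** Choose n polynomial in m with n ≥ 250mb. Then n^{−h} < 2^{−b}, and the preceding reduction decides φ in polynomial time. □

### 2.3. Learning probabilistic automata using the SD_b oracle

We now show that the trade-off in Theorem 2.6 can be attained up to a logarithmic factor.

**Theorem 2.8** *There is a deterministic learner that, given an integer k with 1 ≤ k ≤ n, uses* SD_b *with b = O((n/k) log N), asks O(n⁴L) queries of length O(n²L), and runs in time N^{O(k)}. The implied constants are absolute.*

**Corollary 2.9** *PAs are learnable in polynomial time with O(n log N) bits. They are learnable by polynomially many queries of polynomial length with O(log N) bits.*

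The proof of Theorem 2.8 occupies Sections 2.3.1–2.3.4.

#### 2.3.1. Overview

The answers received so far are large in some directions and small in others. We divide the possible sizes into ⌈n/k⌉ consecutive bands, each spanning a factor polynomial in N. One band contains at most k principal directions. It splits the space into a part A above the band, a part B inside it, and a part C below it.

The transition matrices are accurately known on A and B, so we can stop if no string moves much weight into C. Otherwise we look for a string that carries some vector of A noticeably into C. Because the band is wide, such a string yields a much larger C-component than any kept so far. The main point is that this search takes time exponential only in the dimension of B.

We first record how to find the directions in rational arithmetic. This is a form of Jacobi's classical method.

**Lemma 2.10** *Let τ > 0 be rational, and let G be a rational symmetric n × n matrix whose eigenvalues are at least τ². In polynomial time, we can find a rational orthonormal basis e₁, …, e_n such that the numbers g_i = e_iGe_iᵀ satisfy*

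∑_i g_i(e_i zᵀ)² ≤ 2zGzᵀ *for every z.*

**Proof:** Start with the standard basis, and write H_{ij} = e_iGe_jᵀ. Let H_{ij} be an off-diagonal entry of largest absolute value. Stop if |H_{ij}| ≤ τ²/n. Otherwise rotate e_i and e_j through the angle with cosine (1 − u²)/(1 + u²) and sine 2u/(1 + u²).

As u goes from 0 to 1, the new entry goes from H_{ij} to −H_{ij}, with derivative O(tr G). Bisection therefore finds a dyadic u with O(log(n tr G/τ²)) bits that at least halves its absolute value. The rotation preserves H_{il}² + H_{jl}² for l ≠ i, j. So the sum of the squared off-diagonal entries falls by at least a 1/n² fraction. We stop after O(n² log(n tr G/τ²)) rotations, each of which adds polynomially many bits to a common denominator.

At the end, the off-diagonal part of H has operator norm at most τ². The left side of the claimed inequality is then at most zGzᵀ + τ²‖z‖₂² ≤ 2zGzᵀ. □

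Given an orthonormal basis and a set I of indices, write

y_I = ∑_{i∈I} (ye_iᵀ)e_i and |y|_I = max_{i∈I} |ye_iᵀ|.

A maximum over an empty set is 0. The norm ‖·‖ always refers to the original coordinates. We will repeatedly use

|y|_I ≤ ‖y‖, ‖y_I‖ ≤ n|y|_I, ‖e_i‖ ≤ √n. (1)

The search faces two difficulties, since both A and C may have large dimension. First, we cannot remember the A-component of a vector. We let the searcher reset that component before each symbol, and remove this freedom at the end by linearity. Second, we cannot remember the small C-component, which may feed back into B. We let an opponent choose its effect. The result is a game on a grid of dimension at most k.¹

**Lemma 2.11** *Suppose we are given rational stochastic matrices M(0) and M(1), a rational orthonormal basis e₁, …, e_n, and a partition of {1, …, n} into sets A, B and C with |B| ≤ k. Let*

Λ = max{ |e_aM(w)|_C : a ∈ A, |w| ≤ L }.

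*In time N^{O(k)} times a polynomial in the input length, we can either report correctly that Λ ≤ N^{−2}, or find a ∈ A and a string w with |w| ≤ L and |e_aM(w)|_C ≥ N^{−6}.*

**Proof:** Let η = N^{−4}. A *position* is a vector z = ∑_{i∈B} z_i e_i in which each z_i is a multiple of η and |z_i| ≤ 3n. There are N^{O(k)} positions. For ‖u‖ ≤ 3n, let [u] be the position obtained by rounding the numbers ue_iᵀ, i ∈ B, down to multiples of η. A vector y *covers* the position z if y = y_A + z and ‖y‖ ≤ 2n.

We define sets Z₀, …, Z_L of positions. Let Z₀ be empty. A position z belongs to Z_{h+1} if there are a symbol σ and a vector y covering z such that one of the following holds:

(i) |yM(σ)|_C ≥ 2nη;

(ii) there is a position z′ with |yM(σ) − z′|_B ≤ η such that every position z″ with |z″ − z′|_B ≤ 2nη belongs to Z_h.

Fix z and σ. To test (i), we solve a linear program in y for each index in C and each sign. To test (ii), we solve one for each z′ that meets the condition on z″. So we can compute all the sets, with a witness for each membership, within the stated time. There are two cases.

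*Case 1: 0 ∉ Z_L.* We show that Λ ≤ N^{−2}. Fix a ∈ A and w = σ₁⋯σ_T with T ≤ L. For 0 ≤ t ≤ T, we construct a position z_t ∉ Z_{L−t} and a vector y_t covering it such that

‖y_t − e_aM(σ₁⋯σ_t)‖ ≤ 3n²ηt. (2)

Take z₀ = 0 and y₀ = e_a.

Given y_t with t < T, put u = y_tM(σ_{t+1}), so that ‖u‖ ≤ 2n. Since (i) fails, |u|_C < 2nη. Since (ii) fails for z′ = [u], there is a position z_{t+1} ∉ Z_{L−t−1} with |z_{t+1} − [u]|_B ≤ 2nη.

Put y_{t+1} = u_A + z_{t+1}. In the basis e₁, …, e_n, every coordinate of y_{t+1} − u has absolute value at most 3nη. By (1), ‖y_{t+1} − u‖ ≤ 3n²η. As M(σ_{t+1}) does not increase the norm, (2) follows for t + 1. It implies ‖y_{t+1}‖ ≤ √n + 3n²ηL ≤ 2n, so y_{t+1} covers z_{t+1}.

Finally, y_T has no C-component. Hence (2) gives |e_aM(w)|_C ≤ 3n²ηL ≤ N^{−2}.

*Case 2: 0 ∈ Z_L.* We compute vectors r₀ = 0, r₁, r₂, …, and stop as soon as |r_t|_C > η. Until then, we maintain

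‖r_t‖ ≤ 3n, |r_t|_C ≤ η, [r_t] ∈ Z_{L−t}. (3)

Since Z₀ is empty, (3) forces t < L. Let σ_{t+1} and y be the stored witness for [r_t] ∈ Z_{L−t}, and put

v_t = (y − r_t)_A, r_{t+1} = (r_t + v_t)M(σ_{t+1}).

The vector r_t + v_t − y has no A-component, and its other coordinates have absolute value at most η. Therefore

‖r_{t+1} − yM(σ_{t+1})‖ ≤ nη,

and in particular ‖r_{t+1}‖ ≤ 3n.

Suppose that we do not stop at r_{t+1}. Then |yM(σ_{t+1})|_C ≤ (n + 1)η < 2nη, so the witness satisfies (ii) with some z′. We have

|[r_{t+1}] − z′|_B ≤ η + nη + η ≤ 2nη.

Hence [r_{t+1}] ∈ Z_{L−t−1}, and (3) is maintained.

We must therefore stop at some T ≤ L with |r_T|_C > η. Expanding the recurrence gives

r_T = ∑_{t<T} v_tM(σ_{t+1}⋯σ_T), where |v_t|_A ≤ 5n.

So r_T is a linear combination of at most nL vectors e_aM(σ_{t+1}⋯σ_T), with coefficients of absolute value at most 5n. One of these vectors has a C-coordinate of absolute value at least η/(5n²L) ≥ N^{−6}. We find it by evaluating them all. □

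#### 2.3.2. The algorithm

Let the target be U* = (Q, Σ, M*, ρ*, F). Set

θ = N^{−10}, J = ⌈n/k⌉, τ = θ^{J+2}, b = ⌈log(n/τ)⌉.

Then b = O((n/k) log N). Each string x is queried at most once, and its answer is stored as p_x. We have ‖p_x − P_{U*}(x)‖ ≤ τ. Consequently, whenever x and xw have both been queried,

‖p_xM*(w) − p_{xw}‖ ≤ 2τ. (4)

The algorithm is given in Table 1.

*Table 1.* Learning algorithm using the SD_b oracle.

```
 1. S ← {λ};
 2. loop
 3.   Query x, x0 and x1 for all x in S;
 4.   Find stochastic ρ, M(0), M(1) such that ‖ρ − p_λ‖ ≤ τ and
        ‖p_x M(σ) − p_{xσ}‖ ≤ 2τ for all x in S and σ in Σ;
 5.   G ← τ²I + ∑_{x in S} p_xᵀ p_x;
 6.   Compute e_i and g_i from G by Lemma 2.10;
 7.   Choose s in {θ, θ², ..., θ^J} such that
        B = {i : θ²s² ≤ g_i < s²} has at most k elements;
 8.   A ← {i : g_i ≥ s²};  C ← {i : g_i < θ²s²};
 9.   Run the procedure of Lemma 2.11;
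10.   if it reports Λ ≤ N^{-2} then return U = (Q, Σ, M, ρ, F);
11.   Otherwise let (a, w) be its output;
12.   Query xw′ for all x in S and all prefixes w′ of w;
13.   Add to S one of these strings xw′ that maximizes |p_{xw′}|_C;
    end loop
```

Line 4 is a linear program, and by (4) the target is a feasible solution. The choice in line 7 is possible because the J candidate sets B are disjoint. Note that s ≤ θ and τ ≤ θ²s. The prefixes of w include λ and w.

#### 2.3.3. Correctness

Consider a pass through the loop in which |S| ≤ 17n². Section 2.3.4 shows that every pass has this property. By Lemma 2.10, for every index i and vector z,

g_i(e_i zᵀ)² ≤ 2τ²‖z‖₂² + 2∑_{x∈S} (p_x zᵀ)². (5)

We first show that the hypothesis and the target stay together as long as either of them keeps away from C.

**Lemma 2.12** *Let ‖y‖ ≤ √n and |w| ≤ L. Suppose that one of the following holds:*

- |yM(w′)|_C ≤ α *for all prefixes w′ of w;*
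- |yM*(w′)|_C ≤ α *for all prefixes w′ of w.*

*Then*

‖yM(w) − yM*(w)‖ ≤ L(N^{−8} + 2nα).

**Proof:** Fix a symbol σ, and let E = E(σ) = M(σ) − M*(σ). By line 4 and (4), ‖p_xE‖ ≤ 4τ for x ∈ S.

For i ∈ A ∪ B, choose a vector f of signs with e_iEfᵀ = ‖e_iE‖, and put zᵀ = Efᵀ. Then ‖z‖_∞ ≤ 2, and |p_x zᵀ| ≤ 4τ for x ∈ S. Inequality (5) gives

θ²s²‖e_iE‖² ≤ (8n + 32|S|)τ² ≤ (24n)²θ⁴s².

So ‖e_iE‖ ≤ 24nθ.

If ‖u‖ ≤ √n, then ∑_i |ue_iᵀ| ≤ √n‖u‖₂ ≤ n. Therefore

‖uE‖ ≤ 24n²θ + 2‖u_C‖ ≤ N^{−8} + 2n|u|_C. (6)

For w = σ₁⋯σ_T, we have the two telescoping identities

M(w) − M*(w) = ∑_t M(σ₁⋯σ_{t−1}) E(σ_t) M*(σ_{t+1}⋯σ_T),

M(w) − M*(w) = ∑_t M*(σ₁⋯σ_{t−1}) E(σ_t) M(σ_{t+1}⋯σ_T).

Multiply the appropriate identity by y on the left. In each term the last factor is stochastic, so (6) bounds the term by N^{−8} + 2nα. □

**Lemma 2.13** *A PA returned in line 10 is (L, ε)-close to the target.*

**Proof:** Since λ ∈ S, for i ∈ B ∪ C we have (p_λe_iᵀ)² ≤ g_i < θ². Thus |ρ|_{B∪C} ≤ 2θ and ‖ρ_{B∪C}‖ ≤ 2nθ. Also |ρ|_A ≤ 1. For |w| ≤ L, it follows that

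|ρM(w)|_C ≤ nΛ + 2nθ ≤ 2nN^{−2}.

Apply Lemma 2.12 with y = ρ, and use ‖ρ − ρ*‖ ≤ 2τ. Since nL/N ≤ ε/100, we obtain

‖P_U(w) − P_{U*}(w)‖ ≤ 2τ + LN^{−8} + 4n²LN^{−2} ≤ ε. □

**Lemma 2.14** *If the algorithm does not return, then line 13 adds a new string to S and multiplies det G by at least N⁴.*

**Proof:** Some prefix w′ of w satisfies |e_aM*(w′)|_C > N^{−7}. Otherwise Lemma 2.12 would give

|e_aM(w)|_C ≤ N^{−7} + L(N^{−8} + 2nN^{−7}) < N^{−6},

contrary to Lemma 2.11.

Choose i ∈ C such that zᵀ = M*(w′)e_iᵀ satisfies |e_a zᵀ| > N^{−7}. We have ‖z‖_∞ ≤ 1 and g_a ≥ s². By (5),

s²N^{−14} ≤ 2nτ² + 34n² max_{x∈S} (p_x zᵀ)².

As τ ≤ θ²s, the term 2nτ² is at most half the left side. So some x ∈ S satisfies

|p_xM*(w′)e_iᵀ| ≥ sN^{−7}/(9n) ≥ 2sN^{−8}.

By (4), |p_{xw′}|_C ≥ sN^{−8}.

Let p be the answer for the string chosen in line 13. Then |pe_jᵀ| ≥ sN^{−8} for some j ∈ C. This string is new, because every x ∈ S has (p_xe_jᵀ)² ≤ g_j < θ²s². By the Cauchy–Schwarz inequality,

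pG^{−1}pᵀ ≥ (pe_jᵀ)²/g_j ≥ N^{−16}θ^{−2} = N⁴.

The lemma follows from det(G + pᵀp) = (1 + pG^{−1}pᵀ) det G. □

#### 2.3.4. Complexity

Suppose that line 13 is executed 16Jn times. During these passes |S| ≤ 16n², so Lemma 2.14 applies to each of them. Initially det G ≥ τ^{2n}. After these passes,

det G ≥ N^{64Jn − 20(J+2)n} ≥ N^{4n}.

On the other hand, |S| ≤ 17n² and ‖p_x‖₂ ≤ 2. Hence tr G ≤ 69n² ≤ N², and det G ≤ N^{2n}. This is a contradiction. So the algorithm returns within 16Jn ≤ 16n² passes, and the bound on |S| assumed above always holds.

Each pass asks O(n²L) queries and increases the greatest length of a string in S by at most L. Each answer has O(nb) bits. Line 9 takes time N^{O(k)}, and all other lines take time polynomial in N. Together with Lemma 2.13, this proves Theorem 2.8. □

#### 2.3.5. Remark

The algorithm outputs a PA on the original states and predicts whole state distributions. The lower bounds of Theorems 2.6 and 2.7 use neither requirement. In Lemma 2.5(a), some string is accepted with probability 0 by U₀ and with probability at least 3/4 by U₁. The bounds therefore hold for hypotheses of any form that only approximate accepting probabilities within 1/3.

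## 3. Learning probabilistic automata from final states

We return to the learner that can only run the target.

**Definition 3.1** On input x, the *final-state oracle* FS for U returns one state drawn from P_U(x), using fresh randomness in every call.

**Theorem 3.2** *For each integer k with 1 ≤ k ≤ n, PAs are learnable using the* FS *oracle with N^{O(n/k)} queries of length O(n²L), in time N^{O(k+n/k)}.*

**Proof:** Run the algorithm in Table 1, aborting if line 4 is infeasible or if more than 16Jn passes occur. To answer a query x, call FS(x) a total of 4^bN times. Round each empirical frequency to the nearest multiple of 2^{−b}.

By Hoeffding's inequality, a given frequency differs from its probability by more than 2^{−b−1} with probability at most 2e^{−N/2}, whatever happened earlier. At most N⁵ frequencies are estimated, and N ≥ 200. So with probability at least 2/3, all answers are legal for SD_b. The bounds follow from Theorem 2.8 and 4^b = N^{O(n/k)}. □

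Taking k = ⌈√n⌉ balances the cost of sampling against the cost of searching.

**Corollary 3.3** *PAs are learnable using the* FS *oracle in time N^{O(√n)}. If L and 1/ε are polynomial in n, this is 2^{O(√n log n)}.*

**Theorem 3.4** *Let L = n³ and ε = 1/2. Under randomized ETH, no learner using the* FS *oracle runs in time 2^{o(√(n log n))}. Unless NP ⊆ BPP, no such learner runs in polynomial time. Both statements remain true if each query reveals the entire sequence of states visited.*

**Proof:** Suppose that a learner runs in time T(n) = 2^{o(√(n log n))}. Given φ with m clauses, take the least n with √(n log n) ≥ 250m. Then n ≥ 250m and √(n log n) = O(m). In Lemma 2.5 we have h ≥ n/(250m), so

n^{−h} ≤ 2^{−√(n log n)}.

Simulate the learner on U₀ and on U₁. Use the same random bits in the two simulations, both for the learner and for the automata. The probabilities are dyadic, so the sampling is exact. The simulations are identical until some query reaches a goal state, even if whole state sequences are revealed.

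If φ is unsatisfiable, this happens with probability at most T(n)n^{−h} = o(1). If φ is satisfiable, both outputs are correct, and hence different, with probability at least 1/3. A constant number of repetitions thus decides φ with bounded error.

The time is polynomial in n and T(n), which is 2^{o(m)}. If T is a polynomial, the time is polynomial in m, because n = O(m²). □

## 4. Conclusion

The polynomial-time learnability of PAs from the SD oracle depends on about n bits of each probability. With fewer bits the target remains learnable, down to logarithmic precision, and the running time rises gradually. For L = n³ and ε = 1/2, the best attainable product of the number of bits and the logarithm of the time lies between the orders n log n and n log² n, assuming ETH. When precision must be bought by sampling, the best running time is exponential in √n up to logarithmic factors in the exponent, assuming randomized ETH.

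We have not closed the factor of log n between the bounds. It arises because our search takes time N^{O(k)} on k dimensions, whereas the hard instances on O(k) states only force time 2^{Ω(k)}. We also leave open whether the same trade-off can be attained with queries no longer than L.

## Notes

1. Games on a grid, with the discretization error treated as an opponent, are a standard tool in control theory (Tabuada, 2009). The additional point in Lemma 2.11 is that the grid needs only |B| of the n dimensions, at the price of a polynomial factor in the estimate of Λ.
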